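# The Smallest Lincoln–Rantzer Constant of a Differentiable Plant Under Quadratic Utilities: Limits of Error Bounds for Undiscounted Adaptive Dynamic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we determine how small the constant $\lambda$ can be in the assumption $V^*(f(x,u))\le\lambda U(x,u)$, on which the error bounds of Liu, Li, and Wang for undiscounted adaptive dynamic programming rest. Those bounds admit relative overestimates below $1/\lambda$. We impose the assumption near the origin and consider any plant that is differentiable there. We give an exact formula for the infimum of $\lambda$ over all utility functions that are even in the control and of quadratic order. Quadratic utilities approach the infimum, and they do so globally if the plant is linear. For a controllable, unstable, single-input linearization of order $n$, the infimum lies between $4M^2-1$ and $4M^2+n-2$, where $M$ is the product of the moduli of the unstable eigenvalues. Furthermore, for stabilizable linearizations with any number of inputs, we find the exact threshold on relative actor errors for local exponential stability, when the designer chooses the policy and the error norm. We also find the critical parameter of the modified algebraic Riccati equation. Finally, two examples illustrate the formulas.**

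***Index Terms*— Adaptive dynamic programming (ADP), error bounds, fundamental limitations, Mahler measure, modified Riccati equation, optimal control.**

## I. Introduction

Adaptive dynamic programming (ADP) solves the Bellman equation approximately, with a critic network for the value function and an action network for the policy. Without a discount factor, some other property must keep the approximation errors from accumulating. A standard choice is the inequality $V^*(f(x,u))\le\lambda U(x,u)$, which compares the optimal value at the next state with the utility of one step.

Lincoln and Rantzer [2] and Rantzer [3] used this inequality to show that value iteration converges with factor $\lambda/(1+\lambda)$. Grüne and Rantzer [4] applied related conditions to receding horizon control. Liu and Wei [5] introduced multiplicative approximation errors into the analysis. Liu *et al.* [1] stated error bounds for approximate value, policy, and optimistic policy iteration, all of which require the overestimation factor per iteration to be less than $1+1/\lambda$. Heydari [6] observed that such requirements are hard to verify, because they involve the unknown $V^*$.

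All these guarantees improve as $\lambda$ decreases, and $\lambda$ depends on the utility function, which the designer chooses. However, these works do not say how small $\lambda$ can be made for a given plant. Let $M$ be the Mahler measure of the state matrix $A$, i.e., the product of the moduli of its eigenvalues outside the unit circle. For linear-quadratic problems with $m$ inputs and Riccati solution $P$, the classical Bode-type inequality $\det(R+B^TPB)\ge M^2\det R$ gives $\lambda\ge M^{2/m}-1$. This estimate is not sharp, and it is empty when $M=1$.

The Mahler measure also governs control with imperfect actuators. For a single input, Elia and Mitter [7] found the coarsest quantizer that permits quadratic stabilization, and Fu and Xie [8] identified it with a relative input error of $1/M$. Qiu *et al.* [9] treated several inputs when accuracy can be allocated freely among the channels. Sinopoli *et al.* [10] studied packet loss through a modified Riccati equation. Its critical parameter lies between $1-\rho(A)^{-2}$ and $1-M^{-2}$ for unstable $A$. The two ends are attained for invertible $B$ and for $B$ of rank one, and other cases are computed by matrix inequalities [11]. We know of no earlier formula for general $B$.

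Here, we compute the smallest $\lambda$ exactly. First, we prove a determinant formula for the growth factor of a homogeneous Riccati map. The proof uses the standard perturbation and fixed-point method of nonlinear Perron–Frobenius theory [12], and the resulting subspace conditions resemble those for the Brascamp–Lieb inequalities [13]. Then, we obtain the infimum of $\lambda$ over even utilities of quadratic order for every plant differentiable at the origin. This identifies the best convergence factor and error tolerance that the theorems of [1] can certify with such utilities. It does not assert that the algorithms diverge beyond that tolerance. Furthermore, we show that the same formula limits the relative error of the action network, whatever algorithm trains it, and that it closes the gap in [11].

Section II states the problem, and Section III proves the determinant formula. Section IV determines the smallest constant. Section V treats the action network and the modified Riccati equation. Sections VI and VII contain the examples and the conclusion.

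We write $|x|$ for the Euclidean norm, $|x|_P^2=x^TPx$, and $\rho(A)$ for the spectral radius. The symbols $\succeq$ and $\succ$ denote the order of symmetric matrices. The symbols $O(\cdot)$ and $o(\cdot)$ refer to limits at the origin.

## II. Problem Formulation

Consider the plant

$$x_{k+1}=f(x_k,u_k),\qquad f(x,u)=Ax+Bu+o(|x|+|u|)\tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $f(0,0)=0$. For a utility function $U\ge0$, let $V^*(x_0)$ be the infimum of $\sum_{k\ge0}U(x_k,u_k)$ over all control sequences. It satisfies

$$V^*(x)=\inf_u\{U(x,u)+V^*(f(x,u))\}.\tag{2}$$

Our lower bounds use the definition of $V^*$ only through (2) and $V^*\ge0$, which also hold in [1]. Our upper bounds use the following fact, proved by summation. If $V\ge0$ and a policy $\mu$ satisfy

$$U(x,\mu(x))+V(f(x,\mu(x)))\le V(x)\tag{3}$$

on a set that is invariant for the closed loop, then $V^*\le V$ on that set.

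*Definition 1:* A utility function is *even* if $U(x,-u)=U(x,u)$. It has *order* $p>0$ if $U(x,0)=O(|x|^p)$ and, for some $c>0$,

$$U(x,u)\ge c\min\{1,(|x|+|u|)^p\}\quad\text{for all }x,u.$$

The quadratic utilities $x^TQx+u^TRu$ with $Q,R\succ0$ used in [1] are even and have order 2. Definition 1 does not require smoothness, convexity, or separability.

The following condition is Assumption 2 of [1].

*Assumption 1:* For a constant $0<\lambda<\infty$,

$$V^*(f(x,u))\le\lambda U(x,u).\tag{4}$$

We say that Assumption 1 holds *locally* if (4) holds for all $(x,u)$ near the origin, and *globally* if it holds for all $(x,u)$. A lower bound for the local constant applies to every operating region with the origin in its interior.

*Definition 2:* A *quotient* of $(A,B)$ is a nonzero subspace $W\subseteq\mathbb R^n$ with $A^TW\subseteq W$. Its order, input rank, and determinant are

$$d=\dim W,\qquad r=\dim B^TW,\qquad D=\big|\det(A^T|_W)\big|.$$

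If the rows of $L$ form a basis of $W$, then $LA=A_WL$ for a matrix $A_W$ with $|\det A_W|=D$. Thus, $z=Lx$ obeys the linear system $(A_W,LB)$, which has $r$ independent inputs. The triple $(d,r,D)$ takes finitely many values. By the Hautus test, $(A,B)$ is controllable if and only if $r\ge1$ for every quotient. It is stabilizable if and only if $D<1$ whenever $r=0$.

For $\lambda>0$, put

$$\gamma=\frac{\lambda}{1+\lambda},\qquad \kappa=\begin{cases}\gamma,&\lambda\le1\\ (1+\lambda)/4,&\lambda\ge1.\end{cases}\tag{5}$$

Both are continuous and strictly increasing in $\lambda$, and $\gamma\le\kappa$. Define $\lambda_*=\lambda_*(A,B)$ as the infimum of all $\lambda>0$ such that

$$D^2\le\gamma^{\,d-r}\kappa^{\,r}\quad\text{for every quotient.}\tag{6}$$

It is finite exactly when $(A,B)$ is stabilizable. For a stabilizable pair, we also define

$$M_B=\max\big(\{1\}\cup\{D^{1/r}:r\ge1\}\big).\tag{7}$$

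We will show that $\lambda_*$ is the infimum of the local constants in (4) over even utilities of order 2.

## III. Growth Factor of the Riccati Map

Section III-A computes the growth factor of a matrix map. Section III-B turns it into an obstruction for nonlinear plants.

### A. Determinant Formula

Given $P\succeq0$ and $x$, split $y=Ax$ as $y=y_\perp+y_B$, where $y_B\in\operatorname{range}B$ and $B^TPy_\perp=0$. Then,

$$|Ax+Bu|_P^2=|y_\perp|_P^2+|y_B+Bu|_P^2.$$

For $0<q\le1$, define

$$\mathcal R_q(P)=A^TPA-(1-q)A^TPB(B^TPB)^\dagger B^TPA$$

where $\dagger$ denotes the pseudoinverse. Equivalently,

$$\begin{aligned}x^T\mathcal R_q(P)x&=|y_\perp|_P^2+q|y_B|_P^2\\&=\min_u\big\{q|Ax|_P^2+(1-q)|Ax+Bu|_P^2\big\}.\end{aligned}\tag{8}$$

The map $\mathcal R_q$ is monotone and satisfies $0\preceq\mathcal R_q(P)\preceq A^TPA$. It is continuous on the positive definite matrices, but need not be continuous at singular ones.

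*Lemma 1:* Let the rows of $L$ be a basis of a quotient $W$, and let $\mathcal R_q^W$ be the map (8) for $(A_W,LB)$. For every $d\times d$ matrix $X\succ0$,

$$\mathcal R_q(L^TXL)=L^T\mathcal R_q^W(X)L,\qquad \det\mathcal R_q^W(X)=q^rD^2\det X.\tag{9}$$

*Proof:* The first identity follows from (8) and $LA=A_WL$. For the second, let $\Pi$ be the orthogonal projector onto the range of $X^{1/2}LB$. It has rank $r$, and

$$\mathcal R_q^W(X)=A_W^TX^{1/2}\big(I-(1-q)\Pi\big)X^{1/2}A_W.$$

Taking determinants gives the result. ∎

*Theorem 1:* For any real pair $(A,B)$ and $0<q\le1$, let

$$g(q)=\max_W\,(q^rD^2)^{1/d}\tag{10}$$

where the maximum is over all quotients. Then, the following statements hold.

1. There is $P\succ0$ with $\mathcal R_q(P)\prec sP$ if and only if $s>g(q)$.
2. There is a nonzero $P\succeq0$ with $\mathcal R_q(P)\succeq g(q)P$.

*Proof:* First, suppose that $P\succ0$ and $\mathcal R_q(P)\prec sP$. Fix a quotient and put $X=(LP^{-1}L^T)^{-1}$, so that

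$$|z|_X^2=\min\{|x|_P^2:Lx=z\}.$$

In particular, $L^TXL\preceq P$. Monotonicity and (9) give $L^T\mathcal R_q^W(X)L\prec sP$. Evaluating this at the minimizing $x$ for each $z\ne0$ gives $\mathcal R_q^W(X)\prec sX$. Taking determinants, we obtain $q^rD^2<s^d$. Hence, $s>g(q)$.

Next, fix $\varepsilon>0$ and consider the nonempty compact convex set

$$\mathcal P_\varepsilon=\Big\{P:\operatorname{tr}P=1,\ P\succeq\frac{\varepsilon}{\|A\|^2+n\varepsilon}I\Big\}$$

where $\|A\|$ is the spectral norm. On this set, $\operatorname{tr}\mathcal R_q(P)\le\|A\|^2$. Therefore, dividing $\mathcal R_q(P)+\varepsilon I$ by its trace defines a continuous map of $\mathcal P_\varepsilon$ into itself. Brouwer's theorem gives $P_\varepsilon\in\mathcal P_\varepsilon$ and $s_\varepsilon$ with

$$\mathcal R_q(P_\varepsilon)+\varepsilon I=s_\varepsilon P_\varepsilon.\tag{11}$$

The first part of the proof and the trace of (11) give $g(q)<s_\varepsilon\le\|A\|^2+n\varepsilon$. Along a sequence $\varepsilon\to0$, we may assume that $P_\varepsilon\to P$ and $s_\varepsilon\to s_0\ge g(q)$, where $P\succeq0$ has trace one. By (8) and (11), for all $x$ and $u$,

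$$q|Ax|_{P_\varepsilon}^2+(1-q)|Ax+Bu|_{P_\varepsilon}^2\ge s_\varepsilon|x|_{P_\varepsilon}^2-\varepsilon|x|^2.$$

Passing to the limit and then minimizing over $u$ gives $\mathcal R_q(P)\succeq s_0P$.

Finally, we show that $s_0\le g(q)$. We may assume that $s_0>0$. Let $W=\operatorname{range}P$. Since $A^TPA\succeq s_0P$, we have

$$W\subseteq\operatorname{range}(A^TPA)\subseteq A^TW.$$

Comparing dimensions gives $A^TW=W$, so $W$ is a quotient. Write $P=L^TXL$ with $X\succ0$. By (9), $\mathcal R_q^W(X)\succeq s_0X$, and hence $q^rD^2\ge s_0^d$.

Thus, $s_0=g(q)$, which proves statement 2. If $s>g(q)$, then some $s_\varepsilon$ is less than $s$, and (11) completes the proof of statement 1. ∎

For a stabilizable pair and $0<q<1$, (7) and (10) give

$$g(q)<1\iff qM_B^2<1.\tag{12}$$

### B. An Obstruction for Nonlinear Plants

Let $\Phi:[0,\infty)^2\to[0,\infty)$ be continuous, nondecreasing, concave, and positively homogeneous of degree one. For real numbers $t_1,t_2$, put

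$$\phi_0=\Phi(1,1),\qquad\phi_1=\inf_{b\in\mathbb R}\Phi\big((1+t_1b)^2,(1+t_2b)^2\big)\le\phi_0.$$

*Lemma 2:* Suppose that $\phi_1>0$. Let $V$ lie between two positive multiples of $|x|^2$ near the origin. Suppose that for every small $x\ne0$ there is $u=O(|x|)$ with

$$V(x)\ge\Phi\big(V(f(x,t_1u)),V(f(x,t_2u))\big)-o(|x|^2).\tag{13}$$

Then, $\phi_0^{\,d-r}\phi_1^{\,r}D^2\le1$ for every quotient.

*Proof:* Let $q=\phi_1/\phi_0$, and take $P$ from statement 2 of Theorem 1. For arbitrary $x$ and $u$, put $b=y_B^TPBu/|y_B|_P^2$, with $b=0$ if the denominator vanishes. Projection onto $y_B$ gives

$$|Ax+t_jBu|_P^2\ge|y_\perp|_P^2+(1+t_jb)^2|y_B|_P^2,\qquad j=1,2.$$

A concave, positively homogeneous function is superadditive. Therefore,

$$\begin{aligned}\Phi\big(|Ax+t_1Bu|_P^2,|Ax+t_2Bu|_P^2\big)&\ge\phi_0|y_\perp|_P^2+\phi_1|y_B|_P^2\\&\ge\phi_0\,g(q)|x|_P^2.\end{aligned}\tag{14}$$

Let $\alpha$ be the supremum of all numbers $a$ such that

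$$\liminf_{x\to0}\frac{V(x)-a|x|_P^2}{|x|^2}\ge0.$$

The bounds on $V$ and $P\ne0$ give $0<\alpha<\infty$. The left-hand side is continuous in $a$, so $V(x)\ge\alpha|x|_P^2-o(|x|^2)$. For the control in (13), it follows from (1) that

$$V(f(x,t_ju))\ge\alpha|Ax+t_jBu|_P^2-o(|x|^2).$$

Substitute this into (13). Since $\Phi$ is monotone, homogeneous, and uniformly continuous on bounded sets, (14) gives

$$V(x)\ge\alpha\phi_0\,g(q)|x|_P^2-o(|x|^2).$$

By the maximality of $\alpha$, we have $\phi_0\,g(q)\le1$. By (10), this is the assertion. ∎

## IV. The Smallest Constant

Section IV-A proves the main result for utilities of order 2. Section IV-B examines what utilities of lower order can gain.

### A. Utilities of Quadratic Order

An even utility charges the same amount for a control and for its reverse, and (4) applies to both. This is the source of the lower bound.

*Lemma 3:* Let $U$ be even and of order $p$, and let Assumption 1 hold locally. Then, $V^*$ lies between two positive multiples of $|x|^p$ near the origin. Moreover, for every small $x\ne0$, there is $u=O(|x|)$ such that $V_\pm=V^*(f(x,\pm u))$ satisfy

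$$V^*(x)+|x|^{p+1}\ge V_++\frac1\lambda\max\{V_+,V_-\}.\tag{15}$$

*Proof:* For small $x$, (2) and (4) give

$$c|x|^p\le V^*(x)\le(1+\lambda)U(x,0)=O(|x|^p).$$

By (2), we can choose $u$ with $U(x,u)+V_+\le V^*(x)+|x|^{p+1}$. Then, $U(x,u)=O(|x|^p)$, so $u=O(|x|)$ by Definition 1. Thus, (4) applies at both $(x,u)$ and $(x,-u)$. Since $U$ is even, $\lambda U(x,u)\ge\max\{V_+,V_-\}$, which gives (15). ∎

The next lemma provides the weights for the matching upper bound. Let $\Pi_0$ be the orthogonal projector onto $\ker B$.

*Lemma 4:* For $P\succ0$ and $\tau>0$, let

$$Q=P-\mathcal R_{\tau/(1+\tau)}(P),\qquad R=\tau B^TPB+\Pi_0.\tag{16}$$

Suppose that $Q\succ0$. Then, the linear plant $(A,B)$ with utility $x^TQx+u^TRu$ has optimal value function $|x|_P^2$. Its optimal policy $Kx$ satisfies $\Pi_0K=0$ and $BKx=-y_B/(1+\tau)$.

*Proof:* We have $R\succ0$ and

$$u^TRu+|Ax+Bu|_P^2=|y_\perp|_P^2+|y_B+Bu|_P^2+\tau|Bu|_P^2+|\Pi_0u|^2.$$

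The minimum over $u$ is attained at the stated control and equals $x^T\mathcal R_{\tau/(1+\tau)}(P)x$. Hence, $P$ is the positive definite solution of the algebraic Riccati equation. ∎

*Theorem 2:* For the plant (1), the following statements hold.

1. If Assumption 1 holds locally for an even utility of order 2, then $\lambda\ge\lambda_*$.
2. For every $\lambda>\lambda_*$, there are $Q,R\succ0$ such that Assumption 1 holds locally for $U=x^TQx+u^TRu$. If the plant is linear, it holds globally.

*Proof:* First, we prove the lower bound by applying Lemma 2 to $V^*$ with $t_1=1$ and $t_2=-1$. If $\lambda\ge1$, then (15) implies (13) with $\Phi(a_1,a_2)=a_1+a_2/\lambda$. For this function,

$$\phi_0=\frac1\gamma,\qquad\phi_1=\min_b\Big\{(1+b)^2+\frac{(1-b)^2}{\lambda}\Big\}=\frac4{1+\lambda}.$$

If $\lambda<1$, we use

$$\max\{V_+,V_-\}\ge\frac{1-\lambda}2V_++\frac{1+\lambda}2V_-.$$

This gives (13) with $\Phi(a_1,a_2)=(a_1+a_2)/(2\gamma)$, for which $\phi_0=\phi_1=1/\gamma$. In both cases, $\phi_0=1/\gamma$ and $\phi_1=1/\kappa$. Lemma 2 yields (6), so $\lambda\ge\lambda_*$.

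Next, let the plant be linear and let $\lambda>\lambda_*$. All inequalities in (6) are then strict, so $g(\gamma/\kappa)<\gamma$. Theorem 1 gives $P\succ0$ such that

$$\frac1\gamma|y_\perp|_P^2+\frac1\kappa|y_B|_P^2<|x|_P^2,\qquad x\ne0.\tag{17}$$

If $\lambda>1$, choose the weights (16) with $\tau=2/(\lambda-1)$. Then, $\tau/(1+\tau)=2/(\lambda+1)$, and (17) gives

$$x^TQx>\frac1\lambda|y_\perp|_P^2+\frac2{\lambda+1}|y_B|_P^2,\qquad x\ne0.$$

Thus, $Q\succ0$ and $V^*(x)=|x|_P^2$. By the Cauchy–Schwarz inequality,

$$|y_B+Bu|_P^2\le\Big(\frac{\lambda+1}2+\frac{\lambda-1}2\Big)\Big(\frac{2|y_B|_P^2}{\lambda+1}+\frac{2|Bu|_P^2}{\lambda-1}\Big).$$

Adding $|y_\perp|_P^2$, we obtain

$$|Ax+Bu|_P^2\le\lambda U(x,u).\tag{18}$$

If $\lambda\le1$, then (17) reads $A^TPA\prec\gamma P$. Choose $Q=(1-\gamma)P$ and $K=0$. Since $\lambda Q=\gamma P\succ A^TPA$, inequality (18) holds when $R$ is a sufficiently large multiple of $I$.

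In both cases, (3) holds with $V(x)=|x|_P^2$ and $\mu(x)=Kx$. Hence, (18) implies (4) globally.

Finally, consider a nonlinear plant. Apply this construction to its linearization with some $\lambda'\in(\lambda_*,\lambda)$, and choose $\beta>1$ with $\beta\lambda'<\lambda$. We have

$$U(x,Kx)+\beta|(A+BK)x|_P^2\le\beta|x|_P^2-(\beta-1)U(x,Kx).$$

The last term absorbs the remainder in (1). Thus, (3) holds with $V(x)=\beta|x|_P^2$ on a small sublevel set of $V$, which is invariant. For small $(x,u)$, it follows that

$$V^*(f(x,u))\le\beta\lambda'U(x,u)+o(|x|^2+|u|^2)\le\lambda U(x,u).$$

∎

*Corollary 1:* Let $(A,B)$ be stabilizable.

1. We have $\max\{\rho(A),M^{1/m}\}\le M_B\le M$. Equality holds on the left if $r=\min\{d,m\}$ for every quotient. This covers controllable single-input pairs, and almost every $B$ when $A$ has distinct eigenvalues.
2. If $(A,B)$ is controllable and $\rho(A)\ge1$, then
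$$4M_B^2-1\le\lambda_*\le4M_B^2+n-2.$$
3. If $(A,B)$ is controllable, $m=1$, and all eigenvalues lie on the unit circle, then $\lambda_*$ is the positive root of $(1+1/\lambda)^{n-1}=(1+\lambda)/4$. Hence, $\lambda_*\sim n/\ln n$ as $n\to\infty$.

*Proof:* Every quotient has $D\le M$ and $D\le\rho(A)^d$. This gives $M_B\le M$, and it gives $M_B\le\max\{\rho(A),M^{1/m}\}$ under the rank condition. The lower bound in statement 1 is trivial if $\rho(A)\le1$. Otherwise, use the quotient of an eigenvalue, or conjugate pair, of largest modulus, and the quotient of all unstable eigenvalues. Both have $1\le r\le\min\{d,m\}$. If the eigenvalues are distinct, there are finitely many quotients, so the rank condition holds for almost every $B$.

In statement 2, some quotient has $D^{1/r}=M_B\ge1$. Thus, (6) forces $\kappa\ge M_B^2$, which is the lower bound. For $\lambda=4M_B^2+n-2$, Bernoulli's inequality gives

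$$\gamma^{n-1}\kappa\ge\frac{1+\lambda-(n-1)}4=M_B^2.$$

Since $d-r\le(n-1)r$ and $D\le M_B^r$, condition (6) holds.

In statement 3, every quotient has $D=r=1$, and $d=n$ gives the strongest condition. Taking logarithms gives $\lambda_*\ln\lambda_*\sim n$. ∎

*Remark 1:* Consider a linear plant with even utilities of order 2. The best convergence factor that the theorems of [1] can certify is $\lambda_*/(1+\lambda_*)$, and the best overestimation factor is $1+1/\lambda_*$, both understood as limits. For a nonlinear plant (1), they cannot certify better values. For instance, for a controllable single-input plant whose $n$ eigenvalues all have modulus 2, they require relative overestimates below $1/(4^{n+1}-1)$, whatever weights are chosen.

*Remark 2:* To pass this limit, one must change the hypotheses, and two changes suffice for a controllable linear plant. Choose $K$ so that $F=A+BK$ is nilpotent.

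The first is to give up evenness. Since $\lambda_*(F,B)=0$, utilities $x^TQx+|u-Kx|_R^2$ make $\lambda$ arbitrarily small.

The second is to replace (4) by the condition $V^*(x)\le(1+\lambda)U(x,u)$, of the type used in [4]. The value iteration bounds of [1] remain valid under it, as follows from

$$U+aV^*(f)=a\big(U+V^*(f)\big)+(1-a)U.$$

Its constant tends to zero if $F^TQF\preceq\varepsilon Q$, $K^TRK\preceq\varepsilon Q$, and $\varepsilon\to0$. Thus, Theorem 2 measures the price of imposing (4) on all controls. Section V gives a related limit that neither change removes.

### B. Utilities of Lower Order

For $n\ge2$, let $\ell_n$ be the positive root of $\ell=(1+1/\ell)^{n-1}$. As above, $\ell_n\sim n/\ln n$. The next theorem shows that lowering the order of the utility removes the dependence on $M$, but not the growth with $n$.

*Theorem 3:* Let the plant be linear and controllable, with $m=1$, $n\ge2$, and $|\det A|\ge1$. The infimum of $\lambda$ in Assumption 1 over all even utilities of orders $p\in(0,2]$ lies in $[\ell_n,2n]$. It equals $\ell_n$ if the characteristic polynomial of $A$ is $z^n-a$. Both assertions hold for the local and the global constant.

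*Proof:* Raising (15) to the power $2/p$ gives (13) with $V=(V^*)^{2/p}$, $t_{1,2}=\pm1$, and

$$\Phi(a_1,a_2)=\big(a_1^{p/2}+a_2^{p/2}/\lambda\big)^{2/p}.$$

This function is concave because $p\le2$. We have $\phi_0=\gamma^{-2/p}$. One of the numbers $|1\pm b|$ is at least one, so $\phi_1\ge\max\{1,\lambda\}^{-2/p}$. Lemma 2 with $W=\mathbb R^n$ gives $\gamma^{1-n}\le\max\{1,\lambda\}$. Since $\gamma^{1-n}>1$, it follows that $\lambda\ge\ell_n$.

For the upper bound, use companion coordinates $\xi$, in which

$$f(\xi,u)=\Big(\xi_2,\ldots,\xi_n,\ u+\sum_jc_j\xi_j\Big).$$

Let $p\le1$, and suppose that

$$\lambda>\sum_{j=1}^n\gamma^{\,j-n}|2c_j|^p.\tag{19}$$

Put $w_0=0$ and $w_j=w_{j-1}/\gamma+|2c_j|^p/\lambda+\varepsilon$. By (19), $w_n\le1$ for small $\varepsilon>0$. Define

$$V(\xi)=\sum_jw_j|\xi_j|^p,\qquad U(\xi,u)=\frac1\lambda\max_\pm V(f(\xi,\pm u))+\varepsilon\sum_j|\xi_j|^p.$$

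The maximum is at least $w_n|u|^p$, so $U$ is even and has order $p$. For $u=-\sum_jc_j\xi_j$, we have

$$V(f(\xi,u))=\sum_jw_{j-1}|\xi_j|^p,\qquad V(f(\xi,-u))\le\sum_j\big(w_{j-1}+|2c_j|^p\big)|\xi_j|^p.$$

The recursion for $w_j$ now gives (3). Hence, $V^*\le V$, and (4) holds globally.

As $p\to0$, the sum in (19) tends to $\sum_{c_j\ne0}\gamma^{\,j-n}$. For $\lambda=2n$, this is less than $n\sqrt e<\lambda$. For the polynomial $z^n-a$, it equals $\gamma^{1-n}$, which is less than $\lambda$ whenever $\lambda>\ell_n$. ∎

## V. Accuracy Required of the Action Network

Section V-A treats bounded relative errors in the applied control. Section V-B treats the Riccati equation for random loss of the control.

### A. Relative Output Errors

The action network in [1] is trained to match target controls, so its output error is a natural measure of accuracy. This error differs from the actor error in the theorems of [1], which is measured through the Hamiltonian.

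*Definition 3:* Let $0<\delta<1$ and $0<\theta<1$, and fix a norm $\|\cdot\|$ on $\mathbb R^m$. A policy $\mu(x)=O(|x|)$ *tolerates the error $\delta$ at rate $\theta$* if there is $C$ such that every trajectory of (1) with sufficiently small $x_0$ and

$$\|u_k-\mu(x_k)\|\le\delta\|\mu(x_k)\|,\qquad k\ge0\tag{20}$$

satisfies $|x_k|\le C\theta^k|x_0|$.

*Theorem 4:* For the plant (1) and $0<\delta,\theta<1$, the following statements hold.

1. If some policy tolerates $\delta$ at rate $\theta$ in some norm, then $\theta^2\ge g(\delta^2)$.
2. If $\theta^2>g(\delta^2)$, then there are $Q,R\succ0$ such that the optimal policy of the linearization tolerates $\delta$ at rate $\theta$ in the norm $|\cdot|_R$.

In particular, if $(A,B)$ is stabilizable, then $\delta$ is tolerated for some policy, norm, and rate if and only if $\delta<1/M_B$.

*Proof:* For statement 1, let $V(x)$ be the supremum of $\theta^{-2k}|x_k|^2$ over all $k\ge0$ and all trajectories from $x$ that satisfy (20). Near the origin, $|x|^2\le V(x)\le C^2|x|^2$. The controls $(1\pm\delta)\mu(x)$ satisfy (20) in every norm, so

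$$V(x)\ge\theta^{-2}V\big(f(x,(1\pm\delta)\mu(x))\big).$$

Thus, (13) holds with $t_1=1-\delta$, $t_2=1+\delta$, and

$$\Phi(a_1,a_2)=\theta^{-2}\Big(\frac{1+\delta}2a_1+\frac{1-\delta}2a_2\Big).$$

Expanding the squares gives

$$\Phi\big((1+t_1b)^2,(1+t_2b)^2\big)=\theta^{-2}\big(\delta^2+(1-\delta^2)(1+b)^2\big).$$

Hence, $\phi_0=\theta^{-2}$ and $\phi_1=\delta^2\theta^{-2}$. Lemma 2 gives $\delta^{2r}D^2\le\theta^{2d}$ for every quotient.

For statement 2, Theorem 1 gives $P\succ0$ with $\mathcal R_{\delta^2}(P)\prec\theta^2P$. Choose the weights (16) with $0<\tau\le\delta^2$, so that $Q\succ0$. Let $u=Kx+e$ with $|e|_R\le\delta|Kx|_R$. By Lemma 4, $|Be|_P\le\delta|BKx|_P$, and therefore

$$|y_B+Bu|_P\le\delta_\tau|y_B|_P,\qquad\delta_\tau=\frac{\tau+\delta}{1+\tau}.$$

It follows that $|Ax+Bu|_P^2\le x^T\mathcal R_{\delta_\tau^2}(P)x$. For small $\tau$, we still have $\mathcal R_{\delta_\tau^2}(P)\prec\theta^2P$. Since $u=O(|x|)$, the strict inequality absorbs the remainder in (1). Thus, $|f(x,u)|_P\le\theta|x|_P$ near the origin.

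The last assertion follows from (12). ∎

*Remark 3:* For one input, the threshold $1/M_B$ is the sector bound of [7] and [8]. Theorem 4 covers any number of inputs, and its necessity part assumes neither a linear policy nor a quadratic Lyapunov function. It also explains Theorem 2. For $\lambda>1$, we have $\lambda>\lambda_*$ exactly when the error $\delta=2\sqrt\lambda/(1+\lambda)$ can be tolerated at a rate below $\sqrt\gamma$, because $\delta^2=\gamma/\kappa$.

### B. Modified Riccati Equation

If the whole control vector is delivered with probability $\nu$ and lost otherwise, the Riccati equation becomes [11]

$$P=Q+A^TPA-\nu A^TPB(R+B^TPB)^{-1}B^TPA.\tag{21}$$

The reduction of (21) to a homogeneous matrix inequality is standard [10], [11]. Theorem 1 supplies its solvability threshold.

*Corollary 2:* Let $(A,B)$ be stabilizable, $Q,R\succ0$, and $0<\nu<1$. Then, (21) has a solution $P\succeq0$ if and only if

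$$\nu>1-M_B^{-2}.$$

*Proof:* Put $q=1-\nu$, and denote the right-hand side of (21) by $\mathcal G(P)$. For $P\succeq0$,

$$x^T\mathcal G(P)x=x^TQx+q|Ax|_P^2+\nu\min_u\big\{u^TRu+|Ax+Bu|_P^2\big\}.$$

Thus, $\mathcal G$ is monotone and continuous, and $\mathcal G(P)\succeq Q+\mathcal R_q(P)$. A solution of (21) therefore satisfies $P\succ\mathcal R_q(P)\succeq0$, so $g(q)<1$.

Conversely, let $g(q)<1$. Take $P_1\succ0$ with $\mathcal R_q(P_1)\prec P_1$, and let $u=K_1x$ attain the minimum in (8) for $P_1$. For large $t$,

$$\mathcal G(tP_1)\preceq Q+\nu K_1^TRK_1+t\mathcal R_q(P_1)\preceq tP_1.$$

The iterates $\mathcal G^i(0)$ increase and are bounded by $tP_1$, so they converge to a solution. Now apply (12). ∎

## VI. Examples

*Example 1:* The simulation plant of [1] has the linearization

$$A=\begin{bmatrix}0.9&0.1\\-0.05&1.4\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.3\end{bmatrix}$$

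with eigenvalues $z_{1,2}=(2.3\pm\sqrt{0.23})/2$. It has three quotients, all with $r=1$. Condition (6) becomes

$$\lambda\ge4z_1^2-1\approx6.726,\qquad\lambda\ge4z_2^2-1\approx2.314,\qquad\lambda\ge4(\det A)^2\approx6.401.$$

Hence, $\lambda_*\approx6.726$. With any even utility of order 2, the theorems of [1] cannot certify a convergence factor below $0.870$ or admit an overestimate above $14.9\%$ per iteration.

*Example 2:* With several inputs, the answer depends on how the inputs reach the modes. Let $A=\operatorname{diag}(2,3,4)$, and consider

$$B_1=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\qquad B_2=\begin{bmatrix}1&0\\1&0\\0&1\end{bmatrix}.$$

Both pairs are controllable, and the quotients are the nonzero coordinate subspaces. The results are as follows.

| Input matrix | Decisive $(d,r,D)$ | $\lambda_*$ | Actor threshold $1/M_B$ | Critical $\nu$ |
|---|---|---|---|---|
| $B_1$ | $(3,2,24)$ | $\approx95.50$ | $1/\sqrt{24}$ | $23/24$ |
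| $B_2$ | $(2,1,6)$ | $144$ | $1/6$ | $35/36$ |

For both pairs, the eigenvalue bounds of [11] only place the critical $\nu$ in $[15/16,\,575/576]$.

## VII. Conclusion

In this paper, we determined the infimum of the local Lincoln–Rantzer constant over even utilities of order 2 for every plant differentiable at the origin. Quadratic weights approach it, so it marks how far the error bounds of [1] can be improved near the origin by choosing such a utility. The same determinant formula gave the exact threshold on relative actor errors and the critical parameter of the modified Riccati equation for stabilizable pairs with any number of inputs. For a nonlinear plant on a prescribed region, $\lambda_*$ is only a lower bound. The exact constant on such regions, and the case of plants that are not differentiable at the origin, remain open.
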